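# Polynomial decision rules for adaptive mitigation: a square-root law and its limit

Claude

*Autonomous unpublished manuscript*

**MSC:** 90B06, 90C35, 90C47, 41A10

**Keywords:** Adjustable robust optimization, Polynomial decision rules, Network flows, Supplier failures

## Abstract

We study supply networks in which up to Γ suppliers fail and the shortage is then mitigated from residual capacities. For Γ ≥ 2, no feasible affine decision rule ships anything. We therefore ask which degree a polynomial rule needs in order to ship a given fraction of the optimal mitigation in every scenario. We answer this for small and for large fractions on instances of bounded overlap and arbitrary size. These include all instances that have only arc capacities. For each fixed fraction below 1/2, degree Θ(√Γ) is sufficient and, in the worst case, necessary. More precisely, the best guarantee of degree k ≥ 2 is Θ(min{1, k²/Γ}). It is attained by an explicit rule that is exactly feasible and can be evaluated in polynomial time. A fraction 1 − ε, however, can require degree $\Gamma^{1-O(\varepsilon)}$, although degree Γ is always exact.

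## 1. Introduction

The failure of a supplier has two effects. Its customers need a replacement, and it can no longer replace anybody else. Ackermann et al. (2021) capture both effects in their model of robust flows with adaptive mitigation. A nominal flow is fixed, at most Γ suppliers fail, and the survivors then ship additional material.

Ackermann et al. show that affine decision rules are not optimal in this model, and they turn to fully adjustable mitigation. The two effects explain why affine rules do badly. The instruction "ship if $t$ has failed and $s$ has not" is already quadratic in the failure indicators. Choosing among several survivors, each of which may be needed elsewhere, takes a higher degree still.

This leads to our question: *which degree is needed to obtain a given fraction of the optimal mitigation?* We look for bounds in terms of Γ that do not depend on the size of the network.

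### 1.1. Previous work

Affine rules for adjustable robust optimization go back to Ben-Tal et al. (2004). Bertsimas et al. (2011) compute polynomial rules by semidefinite programming. El Housni and Goyal (2021) prove an $O(\log n/\log\log n)$ guarantee for affine rules in covering problems with budgeted uncertainty. They also show that the gap can be unbounded for network matrices. We know of no earlier bounds that relate the degree of a rule to the fraction of the optimal mitigation it obtains.

The square root in our lower bound for small fractions is that of the OR function (Nisan and Szegedy, 1994). For large fractions we need to show that polynomials cannot locate a hidden tuple. Belovs and Špalek (2013) prove such a bound for quantum algorithms, by a method that does not bound polynomial degree. Sherstov (2022) constructs DNF formulas of constant width with approximate degree $n^{1-\delta}$. We need an average-case search version and prove it directly.

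Our hard network hides a few useful arcs among many useless ones, an idea familiar from Ruzsa–Szemerédi graphs (Goel et al., 2012). Near-optimal matchings are also expensive for local computation algorithms, which need $\Delta^{\Theta(1/\varepsilon)}$ queries in bipartite graphs of maximum degree Δ (Behnezhad et al., 2023; Cohen and Roghani, 2026). Those algorithms explore an unknown graph. A decision rule knows the network and may depend on all failure indicators at once.

Our construction of rules borrows from the monomer–dimer model. Its analytic structure is due to Heilmann and Lieb (1972), and its correlations decay on the scale $\sqrt\Delta$ (Bayati et al., 2007). Without arc capacities, our equations (5) form a quadratic vector equation, for which an integral representation is known (Ajanki et al., 2019). Damping a series by a positive kernel is the idea of the kernel polynomial method (Weiße et al., 2006).

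### 1.2. Our contribution

We introduce the overlap Λ of an instance. It measures how many times one supplier could spend its residual capacity on the customers of another. For instances with Λ = 1, the degrees required in the worst case are as follows.

| Fraction of the optimal mitigation | Degree |
|---|---|
| Any fixed $\rho\in(0,1/2)$ | $\Theta(\sqrt\Gamma)$ |
| $1-\varepsilon$, for fixed $0<\varepsilon\le 1/400$ | $\Omega(\Gamma^{1-200\varepsilon})$ |
| More than $1-1/(100\lceil\log_2\Gamma\rceil)$ | $\Theta(\Gamma)$ |
| 1 | exactly Γ |

For arbitrary instances, the upper bound in the first row becomes $O(\sqrt{\Lambda\Gamma})$. We do not determine whether this dependence on Λ is needed, or at which fraction the square-root law ends.

Section 2 defines the model. Section 3 proves the lower bound for large fractions, and Section 4 constructs the rule. Section 5 discusses extensions.

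## 2. Our model

We use the model of Ackermann et al. (2021). Suppliers $s\in S$ have capacities $C_s$, demand nodes $d\in D$ have demands $b_d$, and arcs have capacities $c_{s,d}\ge0$. A *nominal flow* $f\geq 0$ meets all demands exactly within these capacities. It leaves the residual capacities
$$C'_s=C_s-\sum_d f_{s,d},\qquad c'_{s,d}=c_{s,d}-f_{s,d}.$$
A *scenario* is a vector $x\in\{0,1\}^S$, where $x_s=1$ means that $s$ fails. We write $X(\Gamma)$ for the set of scenarios with at most Γ failures.

A *mitigation* for $x$ is a vector $f'\ge0$ with
$$f'_{s,d}\le c'_{s,d}(1-x_s),\qquad \sum_d f'_{s,d}\le C'_s,\qquad \sum_s f'_{s,d}\le\sum_t x_tf_{t,d}.\tag{1}$$
Its value is $|f'|=\sum_{s,d}f'_{s,d}$, and $z^*(x)$ is the largest possible value. The *shortage* is $\sum_{t,d}x_tf_{t,d}$. Subtracting $|f'|$ gives the *unmitigated shortage*. An *instance* is a network together with a nominal flow.

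**Definition 1** (Polynomial rule). A *rule of degree $k$* on a scenario set $X$ consists of polynomials $f'_{s,d}(x)$ of degree at most $k$ that form a mitigation for every $x\in X$. It has *ratio* ρ if $|f'(x)|\ge\rho z^*(x)$ for all $x\in X$. Unless stated otherwise, $X=X(\Gamma)$.

**Definition 2** (Overlap). The *overlap* of an instance is the least $\Lambda\ge1$ such that
$$\sum_d\min\{C'_s,\,c'_{s,d},\,f_{t,d}\}\le\Lambda C'_s\qquad\text{for all } s\ne t.$$
We write $\rho(k,\Gamma)$ for the largest ratio that rules of degree $k$ achieve on all instances of overlap 1.

**Example 1.** If $C_s\ge\sum_dc_{s,d}$ for all $s$, so that only arc capacities matter, then Λ = 1. This is the class for which Ackermann et al. prove NP-hardness. If each supplier can reach at most $L\geq1$ customers of any other supplier, then $\Lambda\le L$. The same holds if every positive $C'_s$ is at least $1/L$ times the largest nominal output of a supplier.

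*The range of useful degrees.* The next two propositions are proved in the appendix.

**Proposition 1** (Extreme degrees). *For Γ ≥ 2, every affine rule is identically zero. Every instance has a rule of degree Γ with ratio 1.*

**Proposition 2** (One demand node). *Let Γ ≥ 2. Consider Γ + 1 suppliers and one demand node, with the demand and all capacities equal to 1. For every nominal flow, a rule of degree $k$ has ratio at most $2k^2/\Gamma$, and ratio 1 requires $k\ge\Gamma$.*

**Remark 1.** Proposition 1 slightly corrects Proposition 1 of Ackermann et al. (2021). In their example, affine rules leave an unmitigated shortage of 2 rather than 1, because the rule in their appendix lets a failed supplier ship. Their qualitative conclusion is unaffected.

## 3. Hardness

In this section we show that near-optimal mitigation can require almost the full degree Γ. This remains true for the worst-case objective with a freely chosen nominal flow.

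**Theorem 1** (Hardness of near-optimal mitigation). *There is a constant $c_0>0$ with the following property. For all integers $r\ge2$ and $\Gamma\ge r/c_0$, there are a network, a nominal flow $f^\circ$ of overlap 1 and a set $X\subseteq X(\Gamma)$ such that:*

*(a) Under $f^\circ$, every scenario in $X$ causes a shortage of at most $10r$, which can be mitigated completely.*

*(b) For every nominal flow and every rule on $X$ of degree $k\le c_0\Gamma^{1-1/r}$, some scenario in $X$ has an unmitigated shortage of at least $1/10$.*

*The set $X$ allows at most one failure in each of Γ disjoint groups of suppliers, and no other failures.*

We first show that polynomials of low degree cannot solve a certain search problem. We then build a network in which spare capacity can be used only by solving this problem. The starting point is a standard estimate (Nisan and Szegedy, 1994).

**Lemma 1.** *Let $P:\{0,1\}^M\to[0,1]$ have degree at most $k$, where $k^2<M$. Let $\bar P(i)$ be its average over the points with $i$ ones. Then $|\bar P(i+1)-\bar P(i)|\le k^2/(M-k^2)$.*

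**Proof.** By symmetrization, $\bar P$ is a univariate polynomial of degree at most $k$. Let $B$ be the maximum of $|\bar P'|$ on $[0,M]$. On this interval, $\bar P$ takes values in $[-B/2,1+B/2]$. Markov's inequality for polynomials gives $B\le k^2(1+B)/M$. □

Consider $n$ groups $\{i\}\times[F]$, $i\in[n]$. A *term* is a subset of $[n]\times[F]$ with at most one element from each group. A vector $a\in[F]^n$ *satisfies* a term if all its elements have the form $(i,a_i)$.

Let $G$ contain each term of size $r$ independently with probability $p\in(0,1)$. Let $a$ be uniform and independent of $G$. Let $\mathbf J$ be the family of $r$-sets $R\subseteq[n]$ with $\{(i,a_i):i\in R\}\in G$. A function of $a$ has *order $k$* if it is a sum of functions that each depend on at most $k$ coordinates.

**Lemma 2** (Locating a satisfied term). *There is a constant $c_1>0$ such that the following holds for $r\ge2$, $n\ge r/c_1$, $1\le k\le c_1n^{1-1/r}$ and all $F\ge F_0(n,r,p)$. For each $G$, let $h_{G,1},\dots,h_{G,n}$ be nonnegative functions of order $k$ whose sum is at most 1. Then*
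$$\mathbb E\Big[\sum_{i\in R}h_{G,i}(a)\ \Big|\ \mathbf J\text{ consists of a single set }R\Big]\le\frac1{40}.$$

**Proof.** Suppose that the bound fails along a sequence $F\to\infty$. For each family $J$ of $r$-sets, put $H_i(J)=\mathbb E[h_{G,i}(a)\mid\mathbf J=J]$. The law of $\mathbf J$ does not depend on $F$. Passing to a subsequence, we may assume that each $H_i$ converges to a function $H_i^\infty$.

*Step 1: locality.* Let $J[T]$ consist of the members of $J$ contained in $T$. We claim that $H_i^\infty$ is a sum of functions of $J[T]$ with $|T|\le k$.

The Hoeffding decomposition gives $h_{G,i}=\sum_{|T|\le k}h^T(a_T)$, where
$$h^T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\mathbb E[h_{G,i}\mid G,a_{T'}],\qquad |h^T|\le2^k.$$
Fix $T$ and $J$. Let $Z(G,a_T)$ be the fraction of completions of $a_T$ for which $\mathbf J$ agrees with $J$ on all $r$-sets not contained in $T$. For fixed $a_T$, its mean is $\Pr[\mathbf J=J]/\Pr[\mathbf J[T]=J[T]]$. Two completions that differ in every coordinate outside $T$ involve disjoint sets of terms. Hence $\operatorname{Var}Z\le n/F$.

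We have
$$\mathbb E\big[h^T\mathbf 1_{\mathbf J=J}\big]=\mathbb E\big[h^T\mathbf 1_{\mathbf J[T]=J[T]}\,Z\big],$$
and replacing $Z$ by its mean changes this by at most $2^k\sqrt{n/F}$. Therefore
$$\mathbb E[h^T\mid\mathbf J=J]=\mathbb E\big[h^T\mid\mathbf J[T]=J[T]\big]+o(1).$$
The functions of the claimed form make up a subspace of a fixed finite-dimensional space. This subspace is closed, and the claim follows.

*Step 2: a sparse hypergraph.* Let $\nu=\lfloor n/100\rfloor$. For small $c_1$, we have $r\le\nu-2$ and $k\le\nu^{1-1/r}/60$. Select each $r$-subset of $[\nu]$ independently with probability $202k^2/\binom\nu r\le1$. The probability that some $k$ vertices span at least $k$ edges is at most
$$\Big(\frac{e\nu}k\Big)^k\Big(202\,ek\Big(\frac k\nu\Big)^r\Big)^k=\Big(\frac{202e^2k^r}{\nu^{r-1}}\Big)^k<\frac12.$$
By Chebyshev's inequality, at least $101k^2$ edges are selected with probability greater than $1/2$. So there is a hypergraph with $M\ge101k^2$ edges in which any $k$ vertices span fewer than $k$ edges.

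*Step 3: symmetrization.* Embed this hypergraph into $[n]$ by a uniformly random injection, with image $A$. For a subset of its edges with image $J$, let $P$ be the expectation of $\sum_{i\in A}H_i^\infty(J)$ over the embedding. Steps 1 and 2 show that $P:\{0,1\}^M\to[0,1]$ has degree at most $k$.

We have $\bar P(0)\le\nu/n\le1/100$, so Lemma 1 gives $\bar P(1)\le1/50$. But the image of a single edge is a uniform $r$-subset of $[n]$ and lies in $A$. Our assumption thus gives $\bar P(1)\ge1/40$, a contradiction. □

**Proof of Theorem 1.** Put $m=\Gamma-1$ and $q=10r-1$. For small $c_0$, we have $q\le m/2$. Let $F$ be large.

The *primary suppliers* are the elements of $[m]\times[F]$, which form $m$ groups, and a supplier $t_0$, which forms a group of its own. These groups define $X$. The *full scenario* $a\in[F]^m$ consists of the failures of $t_0$ and of all $(i,a_i)$.

*States.* A *state* of level $\ell\in\{0,\dots,q\}$ is a pair $v=(I,\Phi)$. Here $I$ is a sequence of ℓ distinct groups from $[m]$, and Φ is a set of terms of size at most $q-\ell$ that avoid these groups. The empty term is allowed. With $n=m-\ell$, define
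$$\pi_{\ell,w}=\frac{m+1}{(q+1)(n+1)\binom nw}.$$
Direct calculation gives
$$\pi_{\ell,w-1}+\pi_{\ell,w}=\pi_{\ell+1,w-1},\qquad\frac{\pi_{\ell,w}}{\pi_{\ell+1,w-1}}=\frac w{n+1}.\tag{2}$$
Let $\mu(v)$ be the probability of $v$ when $I$ is uniform and each term of size $w$ belongs to Φ independently with probability $1-e^{-\pi_{\ell,w}}$. Every level has total mass 1.

For $\ell<q$, $i\notin I$ and $\omega\in[F]$, define the *child* $v[i,\omega]=(Ii,\Phi')$. A term $Q$ that is admissible for the child belongs to $\Phi'$ if and only if $Q\in\Phi$ or $Q\cup\{(i,\omega)\}\in\Phi$. By (2), for fixed $I$, $i$ and ω, this map carries the law of Φ to the law prescribed at level $\ell+1$.

*The network.* Every state $v$ is a further supplier, of capacity $\mu(v)$. There are two kinds of demand nodes.

- Let $v$ have positive level and last group $i$. For each $\omega\in[F]$ there is a node $(v,\omega)$ with demand $\mu(v)$. It is adjacent to $(i,\omega)$, to $v$, and to all states $u$ with $u[i,\omega]=v$.
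- A node $d_0$ has demand $1/e$. It is adjacent to $t_0$ and to all states that contain the empty term.

These arcs have capacity 1. The capacity of a primary supplier is the total demand of its neighbors, and $f^\circ$ serves every node from its primary supplier. Only states have residual capacity, and each state reaches at most one customer of any primary supplier. Hence the overlap is 1.

*Part (a).* A full scenario $a$ causes a shortage of $q+1/e\le10r$. It suffices to treat full scenarios. Any other scenario in $X$ is contained in a full one, and we can drop the flow to nodes without shortage.

Draw a state of level 0 from μ. If exactly one of its terms is satisfied, start the following walk. Choose a uniform element $(i,a_i)$ of the satisfied term and move to the child $v[i,a_i]$. The child again has exactly one satisfied term, which is shorter by one. Stop when this term is empty.

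The parameters $\pi_{0,|Q|}$ of the terms $Q$ satisfied by $a$ sum to 1. So the walk starts with probability $e^{-1}\sum_Q(e^{\pi_{0,|Q|}}-1)\ge1/e$.

Let $\psi(v)$ be the probability that the walk starts and visits $v$. We show $\psi\le\mu$ by induction on the level. Level 0 is clear. Let $v'=(Ii,\Phi')$ have level $\ell+1$ and a unique satisfied term $Q'$, of size $w-1$. The states $v$ with $v[i,a_i]=v'$ have total mass $n\mu(v')$. The walk can pass from $v$ to $v'$ only if $v$ contains $Q'\cup\{(i,a_i)\}$ but not $Q'$, and it then does so with probability $1/w$. By independence of the terms, convexity and (2),
$$\psi(v')\le\frac{n\mu(v')}w\cdot\frac{e^{\pi_{\ell,w}}-1}{e^{\pi_{\ell+1,w-1}}-1}\le\frac n{n+1}\,\mu(v').$$

Now let $v$ send to $(v[i,a_i],a_i)$ the probability that the walk takes this step, and to $d_0$ the probability that the walk stops at $v$. This uses $\psi(v)$ units. If $v$ has positive level and last group $i$, it also sends $\mu(v)-\psi(v)$ to $(v,a_i)$. Every affected node $(v,a_i)$ then receives exactly $\mu(v)$. The node $d_0$ receives at least $1/e$, and we scale its inflow down to $1/e$.

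*Part (b).* Fix a nominal flow $f$ and a rule $f'$, and put $g=f+f'(x)$ on the arcs leaving states. In the full scenario $a$, the nodes $(v,a_i)$ and $d_0$ receive material only through $g$.

Call a state *near* if it has a satisfied term of size less than $r$. Let $B$ consist of $d_0$ and the affected nodes $(v,a_i)$ of all near states of positive level. The demand of $B$ is $1/e$ plus the capacity of these states. The near states of level 0 have total capacity at most $r/(q+1)=1/10$. So the unmitigated shortage is at least
$$\frac1e-\frac1{10}-\chi(a),\tag{3}$$
where $\chi(a)$ is the flow into $B$ from states that are not near.

Such a state $v$ can reach $B$ only at a node $(v[i,a_i],a_i)$ with $v[i,a_i]$ near. This requires a satisfied term of $v$ that has size exactly $r$ and meets group $i$. For $i\notin I$, put
$$h_{v,i}(a)=g_{v,(v[i,a_i],a_i)}\big/\mu(v).$$
These functions are nonnegative and sum to at most 1. They have order $k+1$, since the choice of the arc depends only on $a_i$.

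Draw $v$ from μ at a fixed level, and draw $a$ uniformly. The expected number of satisfied terms of size $r$ is at most $\eta=2/(q+1)$. There is exactly one such term with probability at most η, and more than one with probability at most $\eta^2/2$.

Condition on $I$, on $a_I$ and on the terms of all other sizes. For small $c_0$ and large $F$, Lemma 2 applies with order $k+1$ at every level that has terms of size $r$. Each level thus contributes at most $\eta/40+\eta^2/2$ to the expectation of χ, and
$$\mathbb E\,\chi(a)\le(q+1)\Big(\frac\eta{40}+\frac{\eta^2}2\Big)\le\frac1{20}+\frac1{10}.$$
For some $a$, the bound (3) is therefore at least $1/e-1/4>1/10$. □

**Corollary 1** (Degree of near-optimal rules). *Let $0<\varepsilon\le1/400$ and $\Gamma\ge1/(c_0\varepsilon)$. If $\rho(k,\Gamma)\ge1-\varepsilon$, then $k>c_0\Gamma^{1-200\varepsilon}$. Moreover, for large Γ, if $\rho(k,\Gamma)>1-1/(100\lceil\log_2\Gamma\rceil)$, then $k>c_0\Gamma/2$.*

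**Proof.** A rule on $X(\Gamma)$ is also a rule on $X$. So Theorem 1 gives $\rho(k,\Gamma)\le1-1/(100r)$ for $k\le c_0\Gamma^{1-1/r}$. Take $r=\lceil1/(100\varepsilon)\rceil-1$ for the first claim and $r=\lceil\log_2\Gamma\rceil$ for the second. □

## 4. Algorithm

We now construct a rule that matches Proposition 2 up to a constant factor when the overlap is bounded.

**Theorem 2** (Square-root law). *Consider an instance of overlap Λ. For every $k\ge2$ and $0<\theta\le1/2$, Algorithm 1 defines a rule of degree $k$ with ratio*
$$\Big(2+6\theta+\frac{4200\,\Lambda\Gamma}{\theta^2k^2}\Big)^{-1}.$$
*The rule can be evaluated with a number of arithmetic operations that is polynomial in $k$, $|S|$ and $|D|$.*

The algorithm starts from a cautious quadratic rule. It then amplifies this rule by a factor of order $k^2$ wherever capacity is left.

### 4.1. Amplification Algorithm

A *shipment* is a pair $j=(t,d)$ with $f_j>0$. A *link* $p=(s,j)$, where $s\ne t$, stands for the replacement of $j$ by $s$. It uses three *resources*: the supplier $s$, the arc $e=(s,d)$ and the shipment $j$. Their capacities are $\kappa_s=C'_s$, $\kappa_e=c'_e$ and $\kappa_j=f_j$. We discard resources of capacity zero together with their links.

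In formulas about a link $p$, the letters $s,e,j,t$ refer to that link. Let $m_p=\min\{\kappa_s,\kappa_e,\kappa_j\}$. For a vector $y$ on the links, let $y(v)$ be its sum over the links that use the resource $v$, and let $|y|$ be its total sum. Call $y\ge0$ a *packing* if $y(v)\le\kappa_v$ for all $v$.

Put $N=\Lambda\Gamma$ and $K=N/\theta$. Define
$$W_p(x)=x_t(1-x_s)\,m_p\min\Big\{1,\frac{Kf_j}{m(j)}\Big\}.$$
For $x\in X(\Gamma)$, we have
$$W(s)\le N\kappa_s,\qquad W(e)\le N\kappa_e,\qquad W(j)\le K\kappa_j.\tag{4}$$
The first inequality is the only place where the overlap is used. By (4), $w=W/K$ is a packing.

To amplify $w$ by a factor λ, we slow each link down by the relative slacks of its resources:
$$y_p=\lambda w_p\,\sigma_s\sigma_e\sigma_j,\qquad\sigma_v=1-y(v)/\kappa_v.\tag{5}$$
Comparing coefficients gives a unique solution in formal power series, $y_p=\sum_{i\ge1}y_p^{(i)}\lambda^i$. The coefficient $y_p^{(i)}$ is a homogeneous polynomial of degree $i$ in $w$ and is divisible by $w_p$.

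The series may diverge for the large values of λ that we need. We therefore damp it with the following polynomial.

**Lemma 3** (Damping polynomial). *For $k\ge2$, there is a polynomial $\varphi(z)=\sum_i\varphi_iz^i$ of degree at most $k/2$ with $\varphi(0)=1$ that is nonincreasing on $[0,8]$ and satisfies*
$$0\le\varphi(z)\le\frac1{1+\lambda_0z}\quad\text{on }[0,8],\qquad\text{where }\lambda_0=\frac{k^2}{2800}.$$

**Proof.** Let $h=\lceil\lfloor k/2\rfloor/2\rceil\ge k/5$. Write $z=8\sin^2\xi$ with $0\le\xi\le\pi/2$. The Jackson kernel $Q=(\sin(h\xi)/(h\sin\xi))^4$ is a polynomial of degree $2h-2$ in $z$. Put $\varphi(z)=\int_z^8Q\big/\int_0^8Q$, with both integrals taken in $z$. Its degree is $2h-1\le k/2$.

In the variable $\tau=h^2z/8$, we have $Q\le\min\{1,\tau^{-2}\}$, so the total integral over τ is at most 2. For $\tau\le1$, we also have $Q\ge(2/\pi)^4>1/7$. Hence $\varphi\le1-\tau/14$ for $\tau\le1$. For $\tau\ge1$,
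$$\varphi\le\frac{1/\tau}{1/7+1/\tau}.$$
In both cases $\varphi\le1/(1+\tau/14)\le1/(1+\lambda_0z)$. □

For a power series $F=\sum_iF_i\lambda^i$, define the linear functional $\mathcal T(F)=\sum_i(-1)^i\varphi_iF_i$.

> **Algorithm 1: Amplification**
>
> 1. Given the scenario $x$, set $w=W(x)/K$.
> 2. Compute the coefficients $y_p^{(i)}$ for $i\le k/2$ from (5).
> 3. Set $Y_p=\mathcal T(y_p)$ for every link $p$.
> 4. Return $f'_e=Y(e)$ for every arc $e$.

Since $w$ is quadratic in $x$, the output has degree at most $k$. Step 2 takes $O(k^2)$ arithmetic operations per link.

### 4.2. Feasibility

Let $\mathcal S$ be the cone of functions
$$F(\lambda)=\int_{[0,8]}\frac{d\mu(z)}{1+\lambda z},$$
where μ is a finite nonnegative measure. We use the standard characterization of Stieltjes functions (Schilling et al., 2012, Chapter 7), shifted by $1/8$. A nonzero function belongs to $\mathcal S$ if and only if it is holomorphic on $\mathbb C\setminus(-\infty,-1/8]$, is positive on $(-1/8,\infty)$, and has nonpositive imaginary part in the upper half-plane.

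This gives a closure property:
$$F,G\in\mathcal S\ \text{ and }\ 1+\lambda FG>0\text{ on }(-\tfrac18,0)\quad\Longrightarrow\quad\frac F{1+\lambda FG}\in\mathcal S.\tag{6}$$
Indeed, for $F,G\ne0$ the function equals $1/(1/F+\lambda G)$. In the upper half-plane, $\operatorname{Im}(1/F)\ge0$ and $\operatorname{Im}(\lambda G)>0$.

**Lemma 4** (Structure of the solution). *Let $w$ be a packing. Then every $\sigma_j$ belongs to $\mathcal S$. Every $y_p$ and every $\sigma_v$ is a sum of functions of the forms $F$ and $\lambda FG$ with $F,G\in\mathcal S$.*

**Proof.** Define
$$B_e=\sum_{p\text{ uses }e}w_p\sigma_j,\qquad\alpha_e=\frac{\sigma_s}{1+\lambda\sigma_sB_e/\kappa_e},\qquad\beta_e=\frac{B_e}{1+\lambda\sigma_sB_e/\kappa_e}.$$
Equations (5) give $\sigma_e=1/(1+\lambda\sigma_sB_e/\kappa_e)$, so that $\alpha_e=\sigma_s\sigma_e$. They also give
$$\sigma_s=\Big(1+\frac\lambda{\kappa_s}\sum_{e\text{ at }s}\beta_e\Big)^{-1},\qquad\sigma_j=\Big(1+\frac\lambda{\kappa_j}\sum_{p\text{ uses }j}w_p\alpha_e\Big)^{-1}.\tag{7}$$
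Iterate these formulas, starting from $\sigma_s=\sigma_j=1$.

Let $-1/8<\lambda<0$, and suppose that the current values satisfy $1\le\sigma_s,\sigma_j\le2$. Then $|\lambda|\sigma_sB_e/\kappa_e<1/2$, so $\alpha_e\le4$ and $\beta_e\le4w(e)$. Both brackets in (7) then lie in $(1/2,1]$, and the new values again lie in $[1,2]$. By (6) and induction, all iterates of $B_e,\alpha_e,\beta_e,\sigma_s,\sigma_j$ belong to $\mathcal S$.

Each iteration makes one more Taylor coefficient agree with the formal solution. Up to sign, these coefficients are the moments of the representing measures on $[0,8]$. The measures therefore converge weakly, and the formal series $B_e,\alpha_e,\beta_e,\sigma_s,\sigma_j$ are the Taylor series of members of $\mathcal S$. It remains to note that
$$y_p=\lambda w_p\alpha_e\sigma_j,\qquad\sigma_e=\frac{\alpha_e}{\sigma_s}=\alpha_e+\frac\lambda{\kappa_s}\,\alpha_e\sum_{e'\text{ at }s}\beta_{e'}.\qquad\square$$

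By analytic continuation, these functions solve (5) for every $\lambda>0$. Their values satisfy $y_p\ge0$ and $0\le\sigma_v\le1$.

**Lemma 5** (Damping preserves feasibility). *For every $x\in X(\Gamma)$, Algorithm 1 returns a mitigation of value at least $|y(\lambda_0)|$.*

**Proof.** For $z,z'\in[0,8]$, expansion and partial fractions give
$$\mathcal T\Big(\frac1{1+\lambda z}\Big)=\varphi(z)\ge0,\qquad\mathcal T\Big(\frac\lambda{(1+\lambda z)(1+\lambda z')}\Big)=\frac{\varphi(z)-\varphi(z')}{z'-z}\ge0.$$
For $z=z'$, the last quotient means $-\varphi'(z)$. By Lemma 4, we obtain $Y_p\ge0$ and $\mathcal T(\sigma_v)\ge0$. Since $\mathcal T(1)=1$,
$$Y(v)=\kappa_v\big(1-\mathcal T(\sigma_v)\big)\le\kappa_v.$$
So $Y$ is a packing. It vanishes wherever $w$ does, and hence it uses only surviving suppliers and lost shipments. This proves (1).

Finally, $\sigma_j\in\mathcal S$ and Lemma 3 give $\mathcal T(\sigma_j)\le\sigma_j(\lambda_0)$. Thus $Y(j)$ is at least the value of $y(j)$ at $\lambda_0$. Summing over $j$ completes the proof. □

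### 4.3. Mitigated amount

**Proof of Theorem 2.** Fix $x\in X(\Gamma)$, evaluate (5) at $\lambda=\lambda_0$, and put $V=|y|$. By Lemma 5, it suffices to compare $V$ with $z^*(x)$. Note that
$$\sum_pW_p\alpha_e\sigma_j=KV/\lambda.\tag{8}$$
Take an optimal mitigation. Split the flow on each arc $(s,d)$ among the lost shipments to $d$, in proportion to their sizes. This gives a packing $g$ with $|g|=z^*(x)$ and $g_p\le x_t(1-x_s)m_p$.

Call a lost shipment $j$ *light* if $m(j)\le Kf_j$, and *heavy* otherwise. Write $V=V_{\rm light}+V_{\rm heavy}$ accordingly.

*Light shipments.* Their links satisfy $g_p\le W_p$. Put $\delta_e=\max\{0,1-\alpha_e/\theta\}$. Then
$$1\le\delta_e+(1-\sigma_j)+\alpha_e\sigma_j/\theta.\tag{9}$$
We bound $\sum_{e\text{ at }s}g(e)\delta_e$ for each supplier $s$.

- If $\sigma_s\ge\theta$, then $\delta_e\le1-\sigma_e$. The sum is at most $\sum_{e\text{ at }s}\kappa_e(1-\sigma_e)=y(s)$.
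- If $\sigma_s<\theta$, the sum is at most $\kappa_s\le y(s)/(1-\theta)\le(1+2\theta)y(s)$.

Multiply (9) by $g_p$ and sum over the links of light shipments. With (8), we obtain
$$\sum_{j\text{ light}}g(j)\le(1+2\theta)V+V_{\rm light}+\frac{NV}{\theta^2\lambda}.\tag{10}$$

*Heavy shipments.* Without the factors $1-x_s$, the weights $W_p$ of a heavy shipment sum to $Kf_j$. Each is at most $f_j$, and at most Γ of them are removed. Hence $W(j)\ge(K-\Gamma)f_j\ge Kf_j/2$.

We also have $\sigma_j\le\alpha_e\sigma_j+(1-\sigma_s)+(1-\sigma_e)$. By (4), both $\sum_pW_p(1-\sigma_s)$ and $\sum_pW_p(1-\sigma_e)$ are at most $NV$. So
$$\sum_{j\text{ heavy}}f_j\sigma_j\le\frac2K\sum_pW_p\sigma_j\le\frac2K\Big(\frac{KV}\lambda+2NV\Big).$$
Since $g(j)\le f_j=y(j)+f_j\sigma_j$, it follows that
$$\sum_{j\text{ heavy}}g(j)\le V_{\rm heavy}+\frac{2V}\lambda+4\theta V.\tag{11}$$

Add (10) and (11), and use $2\le N/(2\theta^2)$. This gives
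$$z^*(x)\le\Big(2+6\theta+\frac{3N}{2\theta^2\lambda_0}\Big)V,$$
which is the claimed ratio. □

**Corollary 2** (Tight trade-off). *For all $k,\Gamma\ge2$, we have $\rho(k,\Gamma)=\Theta(\min\{1,k^2/\Gamma\})$. For each fixed $\rho\in(0,1/2)$, the least $k$ with $\rho(k,\Gamma)\ge\rho$ is $\Theta(\sqrt\Gamma)$. Both statements also hold for instances of overlap at most any fixed Λ.*

**Proof.** Apply Theorem 2, with $\theta=1/2$ for the first claim and with a small fixed θ for the second. The matching bounds come from Proposition 2, whose instance has overlap 1. □

## 5. Extensions and outlook

**Worst-case objective:** Fix a nominal flow. Let $U_0$ be its worst-case shortage without mitigation, and let $U^*$ be its worst-case shortage after optimal mitigation. In a scenario with shortage $L$, a rule of ratio ρ leaves at most
$$(1-\rho)L+\rho(L-z^*(x))\le U_0-\rho(U_0-U^*).$$
Degree $O(\sqrt{\Lambda\Gamma})$ thus recovers any fixed share below one half of the benefit of adaptive mitigation for this flow.

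**Arc failures:** Suppose that up to Γ arcs fail instead of suppliers. Replace $x_t(1-x_s)$ by $x_j(1-x_e)$ in the definition of $W$. At most Γ shipments are lost, so (4) holds with $N=\Gamma$, and the proofs are otherwise unchanged. Proposition 2 also carries over. For arc failures, Corollary 2 therefore holds for all bipartite instances, with no assumption on the overlap.

Three questions remain open. The first is whether degree $O(\sqrt\Gamma)$ gives a constant ratio for supplier failures when the overlap is unbounded. The second is where the square-root law ends for overlap 1. Theorem 2, and Theorem 1 with $r=3$, place this point between $1/2$ and $299/300$. The third is whether Theorem 1 holds for networks of size polynomial in Γ, since ours are far larger.

## Appendix A: the range of useful degrees

**Proof of Proposition 1.** Let $f'$ be an affine rule, and let $e_s$ be the scenario in which only $s$ fails. By (1), $f'_{s,d}$ vanishes at $0$, at $e_s$, and at $e_s+e_t$ for all $t\ne s$. These points lie in $X(\Gamma)$ and affinely span $\mathbb R^S$. Hence $f'_{s,d}=0$.

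For the second claim, choose an optimal mitigation $f^T$ for each failure set $T$ with $|T|\le\Gamma$. By Möbius inversion, the polynomial
$$\sum_{|T|\le\Gamma}\ \prod_{t\in T}x_t\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}f^{T'}$$
takes the chosen values on $X(\Gamma)$. □

**Proof of Proposition 2.** Some supplier always survives, so every shortage can be mitigated completely. The average shortage over the scenarios with exactly Γ failures is $\Gamma/(\Gamma+1)$.

A polynomial of degree less than $M$ has alternating sum zero on $\{0,1\}^M$. If it vanishes at all points but one, it therefore vanishes at that point too.

Let $k<\Gamma$, and apply this fact to the restriction of $f'_{s,d}$ to $x_s=1$. It shows that $f'_{s,d}$ vanishes at the all-ones vector. So $P(x)=|f'(x)|$ maps the whole cube $\{0,1\}^{\Gamma+1}$ to $[0,1]$, and $P(1,\dots,1)=0$.

If $k^2\le\Gamma/2$, Lemma 1 gives $\bar P(\Gamma)\le2k^2/(\Gamma+1)$. The ratio is then at most $2k^2/\Gamma$. For $k^2>\Gamma/2$ this bound is trivial.

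Finally, suppose that $k<\Gamma$ and the ratio is 1. Then $P(x)-\sum_sx_sf_{s,d}$ has degree at most Γ and vanishes at every point of the cube except the all-ones vector, where it equals $-1$. This contradicts the fact above. □
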